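\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the Long-Run Loss of the Split Covariance Intersection Filter and the Order Needed to Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The split covariance intersection filter (split CIF) deals with noise that is partly independent and partly of unknown correlation. Its $w$-optimization is known to be optimal for one linear fusion of two estimates. This note compares the recursive filter, over $T$ steps of a linear time-varying system, with the minimax estimator that uses all the data. For a scalar state, its worst-case mean squared error is at most twice the optimum. In dimension $n\geq2$, when the system matrices are revealed step by step, every deterministic linear filter of order $M\geq n$ loses a factor of at least $T^{1/(2\kappa)}/150$ on some system, where $\kappa=\lfloor(M-1)/(n-1)\rfloor$. For the split CIF this factor is $\sqrt T/150$, whatever criterion is used for $w$. The exponent is exact on a class of dead-reckoning systems. Conversely, for fixed $n$ and $\eps$, postponing the $w$-optimization gives a filter of order polylogarithmic in $T$ that loses at most $1+\eps$ on every system. If the system is known in advance, order $n$ suffices for a loss of at most $81^n$.
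\end{abstract}

\section{Introduction}

The note \cite{Li2021} proves that the $w$-optimization of the split covariance intersection filter (split CIF) \cite{Julier2001,Li2013} is convex, and \cite{Li2026} gives a fast method for solving it. The paper \cite{Cros2025}, extending \cite{Reinhardt2015}, proves that its solution is the best conservative linear fusion of two split estimates. These results concern a single fusion, whereas the split CIF is used recursively, in place of the Kalman filter. For the Kalman filter, optimality at each step implies optimality over the whole history. This implication fails under unknown correlations: a bound that is optimal now need not lead to optimal bounds later \cite{Ajgl2014}, and even batch covariance intersection is suboptimal for more than two estimates \cite{Reinhardt2015,Ajgl2018}. Related facts are known for bounded noise, where ellipsoidal bounds can be very conservative \cite{Venkatesh1995} and exactly optimal linear feedback can require a high order \cite{Diaz1992}. Gains that are optimal step by step for a mixture of random and bounded noise are given in \cite{Noack2012}.

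These works leave open how much the split CIF loses in the long run, and whether a better criterion for $w$ or a larger filter can keep the loss bounded. This note answers both questions, without stability or observability assumptions. The loss is a ratio of worst-case mean squared errors over $T$ steps.
\begin{itemize}
\item For a scalar state, the split CIF loses at most a factor $2$ (Theorem~\ref{th:scalar}).
\item In dimension $n\geq2$, every deterministic linear filter of fixed order that does not know the future system matrices loses a power of $T$ on some system. Among such filters the split model therefore has no counterpart of the Kalman filter, even up to a constant factor. We find the exact power for dead-reckoning systems (Theorem~\ref{th:main}).
\item For fixed $n$ and $\eps$, an order polylogarithmic in $T$ reduces the loss to $1+\eps$ on all systems (Theorem~\ref{th:bank}).
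\item If the future matrices are known, order $n$ gives a loss bounded independently of $T$ (Theorem~\ref{th:offline}).
\end{itemize}

The obstacle comes from the split itself. The best balance between the dependent and independent errors of an estimate depends on the weight $w$ that the estimate will receive later, and this weight can lie anywhere between $1/T$ and $1$.

Some of our tools are borrowed. Lemma~\ref{lm:minimax} is a standard least-favourable-model argument (compare \cite{Donoho1994}). Theorem~\ref{th:bank} uses the merge-and-reduce scheme of \cite{Bentley1980,Agarwal2004}. Treating a non-homogeneous cost one scale at a time is also familiar from sparsification \cite{Jambulapati2024}.

\section{The recursive filtering problem}\label{sec:problem}

We write $|\cdot|$ for the Euclidean or Frobenius norm. Matrix inequalities are in the positive semi-definite sense, and $0/0=0$. Consider the system
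\begin{equation}\label{eq:system}
x_t=\mb A_tx_{t-1}+\xi_t,\qquad y_t=\mb H_tx_t+\eta_t
\end{equation}
for $t=1,\dots,T$, with $x_t\in\R^n$ and $x_0=0$, so that $\xi_1$ carries the prior.

A \emph{split noise} has the form $\mb Dd+\mb Ev$ with known $\mb D$ and $\mb E$. The process noise $\xi_t$ is a finite sum of split noises. The vector $y_t$ stacks finitely many sensors, each with one split noise. Every split noise has its own zero-mean sources $d$ and $v$. The \emph{dependent} sources $d$ have covariance at most $\mb I$ and arbitrary unknown correlations with one another, also across time. The \emph{independent} sources $v$ have covariance $\mb I$ and are uncorrelated with all other sources. The \emph{risk} of an estimator of a scalar is the supremum of its mean squared error over all such laws.

Number the dependent sources $d_j$ and stack the independent ones in $v$. The error of a linear estimator has the form $e=\sum_j\mb X_jd_j+\mb Yv$. Its \emph{parameters} are
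\begin{equation*}
a=\sum\nolimits_j|\mb X_j|,\qquad b=|\mb Y|^2 .
\end{equation*}
Take weights $w_j\geq0$ with $\sum_jw_j\leq1$, where $w_j>0$ unless $\mb X_j=\mb0$. By the Cauchy--Schwarz inequality, the covariance of $e$ is at most the \emph{split bound}
\begin{equation}\label{eq:split}
\mb P=\sum\nolimits_j\mb X_j\mb X_j^\top/w_j+\mb Y\mb Y^\top .
\end{equation}
Unrolling the split CIF shows that it reports a matrix of this form, whatever its weights are. The least trace of (\ref{eq:split}) is $a^2+b$, attained at $w_j=|\mb X_j|/a$. For a scalar error the risk equals $a^2+b$, since the terms $\mb X_jd_j$ can be perfectly correlated.

Our benchmark is
\begin{equation*}
V_t(u)=\text{least risk for }u^\top x_t\text{ given }y_1,\dots,y_t .
\end{equation*}
The benchmark estimator may be nonlinear and may depend on $u$.

A \emph{filter of order $M$} is a deterministic linear recursion
\begin{equation}\label{eq:filter}
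m_t=\mb B_tm_{t-1}+\mb L_ty_t\in\R^M,\qquad m_0=0,
\end{equation}
together with an estimate of each $u^\top x_t$ that is a measurable function of $m_t$. The filter is \emph{online} if $\mb B_t$, $\mb L_t$ and these functions depend only on $T$ and on the system and noise matrices up to time $t$. This dependence is arbitrary, and stored covariances do not count towards $M$. The split CIF is an online filter of order $n$ under any rule that computes $w$ from these matrices.

The \emph{loss} of a filter on a system is the least $R$ such that its risk for $u^\top x_t$ is at most $R\,V_t(u)$ for all $u$ and all $t\leq T$.

\begin{lemma}\label{lm:minimax}
Let a scalar $\vartheta$ and a vector $z$ be linear in the sources.
\begin{enumerate}
\item[(i)] Among all estimators of $\vartheta$ from $z$, a linear one has the least risk.
\item[(ii)] Suppose that some values $\bar d_j,\bar v$ of the sources, with all $|\bar d_j|\leq1$, give $z=0$ and $\vartheta=\bar\vartheta$. Then this risk is at least $\bar\vartheta^2/(1+|\bar v|^2)$.
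\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients $\mb X_j,\mb Y$ of $\vartheta-k^\top z$ are affine in $k$, so $a^2+b$ has a minimizer $k^*$. The subgradient condition at $k^*$ gives vectors $h_j$ with $|h_j|\leq1$ and $\mb X_j(k^*)h_j=|\mb X_j(k^*)|$, such that $k^*$ also minimizes
\begin{equation*}
\Big(\sum\nolimits_j\mb X_j(k)h_j\Big)^2+|\mb Y(k)|^2 .
\end{equation*}
This is the mean squared error when $d_j=h_jg$, where $g$ is a scalar and $(g,v)$ is standard Gaussian. Under that law the best linear estimator is the conditional mean. So no estimator has a mean squared error below the risk of $k^*$, which proves (i).

Evaluating the error of $k^*$ at the values in (ii) gives
\begin{equation*}
\bar\vartheta^2\leq(a+\sqrt b\,|\bar v|)^2\leq(a^2+b)(1+|\bar v|^2).\qedhere
\end{equation*}
\end{proof}

\section{Near-optimality of $w$-optimization for a scalar state}

Let $n=1$. The split CIF carries an estimate and a variance $P=P_d+P_i$. Its update with a sensor $\mb Hx+\mb Dd+\mb Ev$ at weight $w$ is the Kalman update for the prior variance $P_d/w+P_i$ and the noise covariance $\mb D\mb D^\top/(1-w)+\mb E\mb E^\top$. The Kalman gain $k$ minimizes the resulting variance, and the $w$-optimization minimizes it over $w$. If we minimize over $w$ first, the update becomes
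\begin{equation}\label{eq:greedy}
P_d'=(|p|\sqrt{P_d}+a')^2,\qquad P_i'=p^2P_i+b',
\end{equation}
where $(p,a',b')=(1-k^\top\mb H,|\mb D^\top k|,|\mb E^\top k|^2)$ and $k$ minimizes $P'=P_d'+P_i'$. This form also defines the update in singular cases. Several sensors are fused in turn. The prediction is (\ref{eq:greedy}) with $p=\mb A_t$ and with $(a',b')$ the parameters of $\xi_t$.

\begin{theorem}\label{th:scalar}
For every system with $n=1$ and every $t$, the variance $P_t$ reported by the split CIF with $w$-optimization bounds its risk and satisfies $P_t\leq2V_t(1)$.
\end{theorem}

We prove a more general statement, which is used again in the next section. A \emph{stage} passes from a scalar $\vartheta$ to a scalar $\vartheta'$ and brings new data and new sources. We require that, for every linear function $\ell$ of the new data,
\begin{equation*}
\vartheta'-\ell=p\vartheta+e'
\end{equation*}
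for some number $p$ and some error $e'$ in the new sources. Let $(a',b')$ be the parameters of $e'$. The \emph{greedy rule} outputs $\hat\vartheta'=p\hat\vartheta+\ell$ and reports (\ref{eq:greedy}), with $\ell$ chosen to minimize $P'$. The prediction and the update above are such stages.

\begin{lemma}\label{lm:greedy}
Start from $\vartheta=\hat\vartheta=0$ and $P=0$. After any number of stages, the greedy rule has risk at most $P$, and $P$ is at most twice the least risk attainable from all the data of these stages.
\end{lemma}

\begin{proof}
By induction the greedy error has $a^2=P_d$ and $b=P_i$, which gives the first claim. For the second, we show by induction that every linear estimator of $\vartheta$ has parameters satisfying
\begin{equation}\label{eq:invariant}
\sqrt P\leq a+\sqrt b .
\end{equation}
A linear estimator of $\vartheta'$ is the sum of some $\ell$ and a linear estimator of $p\vartheta$ from the old data. Let $(a,b)$ be the parameters of the latter. Then $|p|\sqrt P\leq a+\sqrt b$, by scaling if $p\neq0$ and trivially if $p=0$. The greedy rule could have chosen this $\ell$, and $P_d\leq P$, so
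\begin{align*}
P'&\leq(|p|\sqrt P+a')^2+b'\\
&\leq(a+a'+\sqrt b)^2+b'\\
&\leq(a+a'+\sqrt{b+b'})^2 .
\end{align*}
This is (\ref{eq:invariant}) for $\vartheta'$. Finally $(a+\sqrt b)^2\leq2(a^2+b)$, and Lemma~\ref{lm:minimax}(i) covers nonlinear estimators.
\end{proof}

Theorem~\ref{th:scalar} is a special case of Lemma~\ref{lm:greedy}.

\section{Loss of online filters of a given order}

Let $n\geq2$. We call (\ref{eq:system}) a \emph{dead-reckoning system} if $x_t=(\theta_t,\zeta_t)\in\R\times\R^{n-1}$ and
\begin{equation*}
\theta_{t+1}=\alpha_t\theta_t+c_t^\top\zeta_t+\text{noise},\qquad\zeta_{t+1}=\text{noise},
\end{equation*}
where the two noises have separate sources, and each sensor reads either $\theta_t$ alone or $\zeta_t$ alone. One may think of $\theta_t$ as a position, $\zeta_t$ as a velocity, and $c_t$ as a direction multiplied by the time to the next sample. The row $(\alpha_t,c_t^\top)$ belongs to $\mb A_{t+1}$, so an online filter learns it after forming $m_t$.

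\begin{theorem}\label{th:main}
Let $M\geq n\geq2$, $T\geq2$ and
\begin{equation*}
\kappa=\lfloor(M-1)/(n-1)\rfloor .
\end{equation*}
\begin{enumerate}
\item[(i)] Every online filter of order $M$ has loss at least $T^{1/(2\kappa)}/150$ on some dead-reckoning system of dimension $n$.
\item[(ii)] Some online filter of order $M$ has loss at most $4(n-1)^2T^{1/(2\kappa)}$ on every such system.
\end{enumerate}
\end{theorem}

For $M=n$ we have $\kappa=1$, so no online choice of weights or gains saves the split CIF from a loss of $\sqrt T/150$. Moreover, an online filter of order $M\geq n$ with loss at most $R$ on all systems must have
\begin{equation}\label{eq:order}
M>\frac{(n-1)\ln T}{2\ln(150R)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Put $\rho=T^{1/(4\kappa)}$. We may assume $\rho\geq2$, since otherwise the claimed bound is below $1$.

\emph{The system.} Let $\theta_1=\rho d'$. The position is read only once, at time $1$, as $\theta_1+d''$. Here $d'$ and $d''$ are dependent sources. For $t\geq1$ let
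\begin{align*}
\theta_{t+1}&=\theta_t+c_t^\top\zeta_t,\qquad\zeta_t=\rho d_t,\\
y_{t,k}&=\zeta_t+\rho^{-k}d_{t,k}+\rho^kv_{t,k},\quad k=0,\dots,\kappa .
\end{align*}
Only the vectors $c_t$ remain to be chosen.

Suppose $c_1,\dots,c_{t-1}$ are chosen. As the filter is online, its matrices up to time $t$ are determined. Let $g_t$ be the value of $m_t$ when the position reading is $1$ and all other readings are $0$. Let $\mb L_t'$ be the block of $\mb L_t$ that acts on $(y_{t,0},\dots,y_{t,\kappa})$. It has $M$ rows and $(\kappa+1)(n-1)\geq M$ columns. Hence, if $g_t\neq0$, there are $\bar y_t=(\bar y_{t,0},\dots,\bar y_{t,\kappa})\neq0$ and $\lambda_t\geq0$ with
\begin{equation}\label{eq:kernel}
\mb L_t'\bar y_t+\lambda_tg_t=0 .
\end{equation}
Scale this solution so that $\max_k|\bar y_{t,k}|=1$, let $k_t$ attain the maximum, and choose
\begin{equation*}
c_t=\rho^{-3k_t}\,\bar y_{t,k_t}.
\end{equation*}
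Call such a time \emph{active}, and let $\sigma$ be the running sum of $\rho^{-4k_t}$ over the active times. As soon as $\sigma\geq1/2$ or $g_t=0$, stop and set all remaining $c_t$ to zero. Every term of $\sigma$ lies in $[1/T,1]$. So there are at most $\lceil T/2\rceil\leq T-1$ active times, and in the end $\sigma\leq3/2$. The resulting system does not depend on the data.

\emph{The benchmark.} Estimate $\theta_T$ by the position reading plus the sum of $c_t^\top y_{t,k_t}$ over the active times. This estimator has $a=1+\sigma$ and $b=\sigma$, so the least risk for $\theta_T$ is at most
\begin{equation}\label{eq:bench}
(1+\sigma)^2+\sigma .
\end{equation}

\emph{The filter.} Suppose first that we stopped at $g_t=0$ with $\sigma<1/2$. Setting $d'=1$ and all other sources to zero gives $m_T=0$ and $\theta_T=\rho$. By Lemma~\ref{lm:minimax}(ii) and (\ref{eq:bench}), the loss is at least $\rho^2/3$.

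Now suppose $\sigma\geq1/2$. At each active time put $s_t=\rho^{1-k_t}/3$. We choose values of the sources that give
\begin{equation*}
\zeta_t=s_t\bar y_{t,k_t},\qquad y_{t,k}=s_t\bar y_{t,k}.
\end{equation*}
The first equation gives $|d_t|\leq1/3$. The second requires the noise $s_t(\bar y_{t,k}-\bar y_{t,k_t})$ on sensor $k$. This noise vanishes for $k=k_t$ and has norm at most $2s_t$ otherwise. For $k<k_t$ we assign it to $d_{t,k}$, and then $|d_{t,k}|\leq2s_t\rho^k\leq2/3$. For $k>k_t$ we assign it to $v_{t,k}$, and then
\begin{equation*}
\sum_k|v_{t,k}|^2\leq4s_t^2\cdot\tfrac43\rho^{-2k_t-2}\leq\rho^{-4k_t}.
\end{equation*}
Set $d'=\Lambda/\rho$, where $\Lambda=\sum_ts_t\lambda_t\geq0$, and set all remaining sources to zero.

These readings are a sum of one pattern for each active time $t$, namely the position reading $s_t\lambda_t$ together with the readings $s_t\bar y_t$ at time $t$. By (\ref{eq:kernel}), each pattern leaves the memory equal to zero from time $t$ on. Therefore
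\begin{equation*}
m_T=0,\qquad\theta_T=\Lambda+\rho\sigma/3,\qquad|v|^2\leq\sigma .
\end{equation*}
If $\Lambda>\rho$, multiply all the values by $\rho/\Lambda$, which makes $d'=1$ and leaves $\theta_T\geq\rho$. In either case all dependent sources have norm at most $1$, and $\theta_T\geq\rho\sigma/3$. By Lemma~\ref{lm:minimax}(ii) and (\ref{eq:bench}), the loss is at least
\begin{equation*}
\frac{\rho^2\sigma^2/9}{(1+\sigma)((1+\sigma)^2+\sigma)}
=\frac{\rho^2/9}{\sigma^{-2}+4\sigma^{-1}+4+\sigma}.
\end{equation*}
The last denominator is convex in $\sigma$ and is at most $16.5$ at both ends of $[1/2,3/2]$. So the loss is at least $\rho^2/150$, and $\rho^2=T^{1/(2\kappa)}$.
\end{proof}

The matching filter stores one estimate of $\zeta_t$ for each of $\kappa$ possible future weights. We need the following form of Auerbach's lemma.

\begin{lemma}\label{lm:auerbach}
For every seminorm $N$ on $\R^m$ there is a basis $f_1,\dots,f_m$ such that $\sum_i|\mu_i|N(f_i)\leq mN(\sum_i\mu_if_i)$ for all $\mu\in\R^m$.
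\end{lemma}

\begin{proof}
Take any basis of the kernel of $N$. On a complement of the kernel, take vectors with $N(f_i)=1$ that maximize the absolute determinant. For each of these, Cramer's rule gives $|\mu_i|\leq N(\sum_j\mu_jf_j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Put $\gamma=T^{1/(2\kappa)}$ and
\begin{equation*}
\mathcal W=\{\gamma^{-1},\gamma^{-3},\dots,\gamma^{1-2\kappa}\}.
\end{equation*}
Every $w\in[1/T,1]$ is within a factor $\gamma$ of a point of $\mathcal W$.

Let $N_{t,w}(c)^2$ be the least value of $a^2/w+b$ over linear estimators of $c^\top\zeta_t$ from the sensors of $\zeta_t$. Then $N_{t,w}$ is a seminorm. For each $w\in\mathcal W$, the filter stores the minimizing estimates for the basis of Lemma~\ref{lm:auerbach}. Their combinations estimate any $c^\top\zeta_t$ with $a^2/w+b\leq(n-1)^2N_{t,w}(c)^2$. If $w\leq w'\leq\gamma w$, then
\begin{equation*}
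a^2/w'+b\leq a^2/w+b\leq\gamma(a^2/w'+b).
\end{equation*}
Hence, for every $w\in[1/T,1]$ and every $c$, some combination of the stored numbers satisfies
\begin{equation}\label{eq:stored}
a^2/w+b\leq\gamma(n-1)^2N_{t,w}(c)^2 .
\end{equation}

The filter also stores an estimate of $\theta_t$, so it keeps $1+\kappa(n-1)\leq M$ numbers. It updates this estimate by the greedy rule. The passage from $\theta_t$ to $\theta_{t+1}$ is a stage whose new data are the stored numbers for $\zeta_t$, and each position sensor is a further stage. A query $u^\top x_t$ is answered by one extra stage, with $u$ in place of $(\alpha_t,c_t)$. By Lemma~\ref{lm:greedy}, it suffices to find an estimator with risk at most $2\gamma(n-1)^2V_t(u)$ that uses only the position readings and the numbers stored for $\zeta_1,\dots,\zeta_t$.

Take an optimal linear estimator, with $a^2+b=V_t(u)$. Its error is a sum $e_0+e_1+\dots+e_t$ of terms in disjoint sets of sources. For $s\geq1$, $e_s$ is the error in estimating a linear function of $\zeta_s$ from the sensors of $\zeta_s$, and the coefficients of those sensors affect no other term. Let $(a_s,b_s)$ be the parameters of $e_s$. Put $w_0=a_0/a$, and $w_s=\max(a_s/a,1/T)$ for $s\geq1$. Then $\sum_sw_s\leq2$ and $\sum_sa_s^2/w_s\leq a^2$.

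For each $s\geq1$, substitute the estimator given by (\ref{eq:stored}) at $w=w_s$. Denote the new parameters by primes. The new risk is
\begin{align*}
\Big(\sum_sa_s'\Big)^2+\sum_sb_s'&\leq2\sum_s\big(a_s'^2/w_s+b_s'\big)\\
&\leq2\gamma(n-1)^2(a^2+b).\qedhere
\end{align*}
\end{proof}

\section{Near-optimality of postponed $w$-optimization}

The same idea applies to arbitrary systems. We summarize each stretch of the past for all the weights that it may later receive, and choose among them only when an estimate is requested. Below, $C_n$ denotes constants that depend only on $n$.

\begin{theorem}\label{th:bank}
Let $0<\eps\leq1$ and $T\geq2$.
\begin{enumerate}
\item[(i)] Some online filter of order at most $C_n(\eps^{-1}\ln T)^{n+3}$ has loss at most $1+\eps$ on every system of dimension $n$.
\item[(ii)] Some online filter of order at most $C_n(\eps^{-1}\ln T)^{n^2+3}$ has the following property on every such system. For every $t\leq T$ and every split bound $\mb P$ of a linear estimator of $x_t$ from $y_1,\dots,y_t$, it can supply an estimate of $x_t$ with a valid covariance bound $\hat{\mb P}\leq(1+\eps)\mb P$.
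\end{enumerate}
\end{theorem}

Part (ii) competes with all gains and weights chosen in hindsight, including those that minimize $\det\mb P$. We prove both parts together, taking $r=1$ for (i) and $r=n$ for (ii).

A \emph{link} over the interval $(s,t]$ is an identity
\begin{equation*}
z=\mb Gx_t-\mb Fx_s+\sum\nolimits_j\mb D_jd_j+\mb Ev .
\end{equation*}
Here $z$ is linear in the readings of the interval, and $v$ stacks its independent sources. Each $d_j$ is linear in its dependent sources and has covariance at most $\mb I$ under every allowed law. One step of (\ref{eq:system}) is a link with $z=(0,y_t)$.

A \emph{multiplier} is a matrix $\mb K$ with $r$ columns, applied as $\mb K^\top z$. Its \emph{boundary} is $(\mb F^\top\mb K,\mb G^\top\mb K)\in\R^{2nr}$. Its \emph{cost} at weight $w$ is
\begin{equation*}
J_w(\mb K)=a(\mb K)^2/w+b(\mb K),
\end{equation*}
where $a(\mb K)=\sum_j|\mb K^\top\mb D_j|$ and $b(\mb K)=|\mb K^\top\mb E|^2$.

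Two adjacent links are \emph{joined} by stacking them and keeping a basis of the combinations in which the middle state cancels. Multipliers $\mb K$ and $\mb K'$ whose boundaries agree at the middle state combine into a multiplier $\mb K''$ of the joined link. Both $a$ and $b$ add, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:join}
J_{w+w'}(\mb K'')\leq J_w(\mb K)+J_{w'}(\mb K').
\end{equation}

To keep links small we use a classical approximation theorem.

\begin{lemma}\label{lm:net}
Let $N$ be a seminorm on a space of dimension at most $m$, and let $0<\delta\leq1$. There are at most $C_m\delta^{-m/2}$ vectors $f_i$ such that every vector $f$ can be written as $\sum_i\mu_if_i$ with $\sum_i|\mu_i|N(f_i)\leq(1+\delta)N(f)$.
\end{lemma}

Indeed, by \cite{Bronshtein1975} applied in John's position, the unit ball $B$ of a norm on $\R^m$ contains at most $C_m\delta^{-(m-1)/2}$ points whose convex hull contains $B/(1+\delta)$. For a seminorm, apply this on a complement of the kernel and add a basis of the kernel.

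\begin{lemma}\label{lm:reduce}
Let $0<\delta\leq1$ and $0<\omega\leq1/2$. Every link can be reduced to a link whose data are at most $C_n\delta^{-nr-1}\ln(1/\omega)$ linear functions of $z$, with the following property. For every multiplier $\mb K$ and every $w\in[\omega,1]$, the reduced link has a multiplier with the same boundary and with cost at most $(1+\delta)^3J_w(\mb K)$ at weight $w$.
\end{lemma}

\begin{proof}
Consider the weights $(1+\delta)^{-l}\geq\omega$, $l=0,1,\dots$. There are $O(\delta^{-1}\ln(1/\omega))$ of them. For each such weight $w'$, let $N(f)^2$ be the least cost $J_{w'}$ of a multiplier with boundary $f$. This defines a seminorm on the space of attainable boundaries. Apply Lemma~\ref{lm:net} with $m=2nr$, choose a cheapest multiplier $\mb K_i$ for each $f_i$, and keep $\mb K_i^\top z$. The kept vectors, for all the weights $w'$, are the data of the reduced link.

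By (\ref{eq:split}), the dependent noise of $\mb K_i^\top z$ has a covariance bound $\mb\Sigma_i$ of trace $a(\mb K_i)^2$. We write this noise as $\mb\Sigma_i^{1/2}d_i$ with a new $d_i$. The independent noises are kept exactly, for which it is enough to record their joint covariance.

In the reduced link, the combination $\sum_i\mu_i\mb K_i^\top z$ has
\begin{equation*}
a=\sum_i|\mu_i|a(\mb K_i),\qquad\sqrt b\leq\sum_i|\mu_i|\sqrt{b(\mb K_i)} .
\end{equation*}
By Minkowski's inequality its cost at $w'$ is at most $(\sum_i|\mu_i|N(f_i))^2$. So every attainable boundary $f$ is available at cost at most $(1+\delta)^2N(f)^2$. For a general $w$, use the grid weight $w'\in[w,(1+\delta)w)$ and the inequalities $J_{w'}\leq J_w\leq(1+\delta)J_{w'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bank}]
Put $h=\lfloor\log_2T\rfloor+1$, $\delta=\eps/(12h)$ and $\omega=\eps/(4T)$. The filter reduces each new step by Lemma~\ref{lm:reduce} and appends it to a list. While the last two links in the list cover intervals of equal length, it joins them and reduces the result. The list has at most $h$ links, and each step takes part in at most $h$ reductions. All these operations are online and linear in the data. The order is at most
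\begin{equation*}
C_nh\,\delta^{-nr-1}\ln(1/\omega)\leq C_n(\eps^{-1}\ln T)^{nr+3}.
\end{equation*}
To answer a query at time $t$, the filter joins the list into one link over $(0,t]$. As $x_0=0$, a multiplier of this link with $\mb G^\top\mb K=\mb U$ estimates $\mb U^\top x_t$.

Let $\mb U\in\R^{n\times r}$, and take any linear estimator of $\mb U^\top x_t$ from all the readings, with parameters $(a,b)$. Substituting (\ref{eq:system}) backwards in time expresses it by one multiplier for each step, with matching boundaries. Their parameters $(a_s,b_s)$ sum to $(a,b)$. Give step $s$ the weight
\begin{equation*}
w_s=(1-\eps/4)\,a_s/a+\omega,
\end{equation*}
and give each interval the sum of the weights of its steps. All these weights lie in $[\omega,1]$. Apply (\ref{eq:join}) at each join and Lemma~\ref{lm:reduce} at each reduction. We obtain a multiplier $\mb K$ of the final link with $\mb G^\top\mb K=\mb U$ and
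\begin{align}\label{eq:final}
J_1(\mb K)&\leq(1+\delta)^{3h}\sum_s(a_s^2/w_s+b_s)\nonumber\\
&\leq\frac{e^{\eps/4}}{1-\eps/4}(a^2+b)\leq(1+\eps)(a^2+b).
\end{align}
For $r=1$ the risk of $\mb K^\top z$ is at most $J_1(\mb K)$. Together with Lemma~\ref{lm:minimax}(i), this proves (i).

For $r=n$, let $\mathcal P$ be the set of symmetric matrices that dominate a split bound (\ref{eq:split}), formed in the final link, of some $\mb K^\top z$ with $\mb G^\top\mb K=\mb I$. The set $\mathcal P$ is convex because $\mb X\mb X^\top/w$ is jointly matrix convex. It is closed because the weights lie in a compact set, and bounded matrices (\ref{eq:split}) have bounded coefficients $(\mb X_j,\mb Y)$, which range over an affine space.

Let $\mb P$ be a split bound of a linear estimator $\hat x$, and let $\mb U$ be invertible. The estimator $\mb U^\top\hat x$ has $a^2+b\leq tr\{\mb U^\top\mb P\mb U\}$. Take $\mb K$ from (\ref{eq:final}). The multiplier $\mb K\mb U^{-1}$, with the weights that are trace-optimal for $\mb K$, gives some $\mb Q\in\mathcal P$ with
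\begin{equation}\label{eq:trace}
tr\{\mb U^\top\mb Q\mb U\}\leq(1+\eps)\,tr\{\mb U^\top\mb P\mb U\}.
\end{equation}
Suppose that $(1+\eps)\mb P\notin\mathcal P$. Then some symmetric $\mb W$ satisfies
\begin{equation*}
(1+\eps)\,tr\{\mb W\mb P\}<\inf_{\mb Q\in\mathcal P}tr\{\mb W\mb Q\}.
\end{equation*}
Since $\mathcal P$ is closed upwards, $\mb W\geq\mb0$. Since its members are positive semi-definite, the inequality persists when a small positive multiple of $\mb I$ is added to $\mb W$. Then $\mb W=\mb U\mb U^\top$ with $\mb U$ invertible, which contradicts (\ref{eq:trace}). This proves (ii).
\end{proof}

\section{Loss when the system is known in advance}

The proof of Theorem~\ref{th:main}(i) chooses $c_t$ after the filter has fixed $\mb L_t$. The next theorem shows that the restriction to online filters cannot be dropped.

\begin{theorem}\label{th:offline}
For every system (\ref{eq:system}) there are gains $\mb L_1,\dots,\mb L_T$, depending on its matrices at all times up to $T$, such that the filter
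\begin{equation}\label{eq:observer}
\hat x_t=\mb A_t\hat x_{t-1}+\mb L_t(y_t-\mb H_t\mb A_t\hat x_{t-1}),\quad\hat x_0=0,
\end{equation}
with estimates $u^\top\hat x_t$, has loss at most $81^n$.
\end{theorem}

\begin{proof}
A \emph{plan} for $q$ at time $t$ is a linear estimator $\sum_{s\leq t}k_s^\top y_s$ of $q^\top x_t$. We have
\begin{equation}\label{eq:back}
q^\top x_t-k_t^\top y_t=\tilde q^{\,\top}x_{t-1}+(q-\mb H_t^\top k_t)^\top\xi_t-k_t^\top\eta_t,
\end{equation}
where $\tilde q=\mb A_t^\top(q-\mb H_t^\top k_t)$. So the rest of the plan is a plan for $\tilde q$ at time $t-1$. The estimate $q^\top\hat x_t$ of (\ref{eq:observer}) is the plan that, at each time $s$, takes $k_s$ to be $\mb L_s^\top$ times the current vector.

Call $\sqrt{a^2+b}$ the \emph{size} of a plan or of its error. Size is a seminorm on errors, and it does not increase when the terms of some time steps are deleted. The least size of a plan for $q$ at time $t$ is the seminorm $N_t(q)=\sqrt{V_t(q)}$.

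We go backwards from time $T$, holding vectors $q_1,\dots,q_n$ and plans for them of size at most $1$. Initially all of them are zero. At time $t$, write
\begin{equation*}
\mathcal F_i=\ker N_t+\mathrm{span}(q_1,\dots,q_i),
\end{equation*}
and inspect $i=1,\dots,n$ in turn. Let $\tau$ be the $N_t$-distance from $q_i$ to $\mathcal F_{i-1}$. If $\tau\geq1/2$, keep $q_i$ and its plan. Otherwise write
\begin{equation}\label{eq:replace}
q_i=f+\tau q',\qquad f\in\mathcal F_{i-1},
\end{equation}
where both $N_t(q')$ and the distance from $q'$ to $\mathcal F_{i-1}$ equal $1$. If $\mathcal F_{i-1}=\R^n$, take $q'=0$ instead. In both cases $N_t(f)\leq3/2$. Replace $q_i$ by $q'$ with an optimal plan, using the zero plan if $q'=0$.

After the inspection, the nonzero $q_i$ and a basis of $\ker N_t$ form a basis of $\R^n$. Give the kernel vectors plans of size zero. Define $\mb L_t^\top$ on each basis vector as the coefficient $k_t$ of its plan. Then move the $q_i$ and their plans to time $t-1$ by (\ref{eq:back}).

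Let $S_t(q)$ be the size of the error of $q^\top\hat x_t$. We show by induction on $i$ that $S_t\leq\beta_iN_t$ on $\mathcal F_i$ after the inspection at every time $t$, where $\beta_i=(9^i-1)/2$. A plan of size zero has no error at time $t$ and leads into $\ker N_{t-1}$. So $S_t$ vanishes on $\ker N_t$, which is the case $i=0$.

For $i\geq1$, let $Z$ be the largest value of $S_t(q_i)$ over $t\leq T$, with $q_i$ taken after the inspection at time $t$. Started from $q_i$, the filter follows the plan of $q_i$ until that plan is replaced or time $0$ is reached. This part of the error has size at most $1$. At a replacement, the filter continues from the vector (\ref{eq:replace}). Hence
\begin{equation*}
Z\leq1+\tfrac32\beta_{i-1}+\tfrac12Z,\qquad\text{so}\qquad Z\leq2+3\beta_{i-1}.
\end{equation*}
If $q_i=0$, then $\mathcal F_i=\mathcal F_{i-1}$. Otherwise any $q\in\mathcal F_i$ equals $f+\mu q_i$ with $f\in\mathcal F_{i-1}$, $|\mu|\leq2N_t(q)$ and $N_t(f)\leq3N_t(q)$. Therefore
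\begin{equation*}
S_t(q)\leq(3\beta_{i-1}+2Z)N_t(q)\leq(9\beta_{i-1}+4)N_t(q),
\end{equation*}
and $9\beta_{i-1}+4=\beta_i$. Since $\mathcal F_n=\R^n$, the loss is at most $\beta_n^2\leq81^n$.
\end{proof}

\section{Conclusion}

For a scalar state, step-by-step $w$-optimization stays within a factor $2$ of the minimax risk at all times. In every higher dimension, no online linear filter of fixed order has a guarantee of this kind, and on dead-reckoning systems the best loss at order $M\geq n$ grows exactly like $T^{1/(2\kappa)}$. A bounded loss is recovered either by knowing the system in advance or by postponing the $w$-optimization in a filter of polylogarithmic order.

For fixed $n\geq2$, the least online order that gives a bounded loss on dead-reckoning systems is $\Theta(\ln T)$, by Theorem~\ref{th:main}. For general systems, (\ref{eq:order}) and Theorem~\ref{th:bank} place it between constant multiples of $\ln T$ and $(\ln T)^{n+3}$. We have not closed this gap.

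\end{document}
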